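# Ricceri's two-minima theorem without inf-compactness, up to a generic linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Ricceri derives the existence of two global minima from a strict minimax inequality, for inf-compact functions. We prove an extension which needs neither compact sublevel sets nor weak lower semicontinuity. In exchange, the inequality must be witnessed by finitely many parameters, and a small generic linear perturbation is added. Neither restriction can be removed, and Ricceri's theorem is recovered as a special case. A sample result is the following. Let $X$ be a non-empty closed bounded subset of a Banach space $E$ with the Radon–Nikodým property, let $Y$ be a convex set, and let $g:X\times Y\to\mathbf R$ be lower semicontinuous and bounded below in $X$, and concave in $Y$. Suppose that $\sup_Y\inf_Xg<\inf_X\max_Fg$ for some finite $F\subseteq Y$. Then, for every $h$ in a residual subset of a ball of $E^*$ centered at $0$, there is $y^*\in Y$ such that $g(\cdot,y^*)+h$ has at least two global minima. The quasi-concave case is also treated, in separable reflexive spaces and under an equicontinuity condition.

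&nbsp;

Throughout, $X$ is a non-empty topological space, $Y$ is a non-empty convex set in a real Hausdorff topological vector space, $E$ is a real Banach space and $\Phi:X\to E$ is continuous. Unless otherwise stated, $E$ and $E^*$ carry their norm topologies. A property holds *for generic* $h$ in an open set $U\subseteq E^*$ if it holds on a residual subset of $U$.

A real function is *inf-compact* if its sublevel sets are compact. Let $S\subseteq Y$ and $f:X\times Y\to\mathbf R$. We use the following notation from [9]:

- $f\in\mathcal A_S$ if $f(\cdot,y)$ is lower semicontinuous and inf-compact for all $y\in S$;
- $f\in\mathcal B$ if the functions $f(x,\cdot)$ are all concave, or are all quasi-concave and continuous;
- $\alpha_f=\sup_Y\inf_Xf$ and $\beta_f=\inf_X\sup_Yf$;
- $S\in\mathcal C_f$ if $\inf_X\sup_Sf=\beta_f$.

Building on his minimax theorem in [8], Ricceri proved the following result ([9], Theorem 1).

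**THEOREM A.** – *Let $f:X\times Y\to\mathbf R$ and $\psi:Y\to\mathbf R$ satisfy $f+\psi\in\mathcal B$ and $\alpha_{f+\psi}<\beta_{f+\psi}$. Let $S\in\mathcal C_{f+\psi}$ be convex, let $\varphi:X\to\mathbf R$ be bounded, and suppose that $\lambda f+\varphi\in\mathcal A_S$, where*
$$\lambda>\frac{2\sup_X|\varphi|}{\beta_{f+\psi}-\alpha_{f+\psi}}\ .$$
*Then $\lambda f(\cdot,y^*)+\varphi$ has at least two global minima for some $y^*\in S$.*

In later formulations, $2\sup_X|\varphi|$ is replaced by $\operatorname{osc}\varphi=\sup_X\varphi-\inf_X\varphi$ ([11], Theorem 1.C), and there is a sequential variant ([10], Theorem 2.3). All these results assume a form of inf-compactness. In infinite-dimensional applications it is usually obtained from the weak topology, so that the functionals have to be weakly lower semicontinuous.

For a single minimum, Stegall's principle [12] replaces compactness with the Radon–Nikodým property (RNP), at the cost of a small linear perturbation. Variational principles also exist for parametric and sup-inf problems ([3], [5]), where they give existence and uniqueness of solutions. Our aim is to obtain *two* global minima, for a generic perturbation fixed before the parameter is chosen.

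We need two more definitions. We write $f\in\mathcal A_S(\Phi)$ if, for each $y\in S$:

- $f(\cdot,y)$ is lower semicontinuous, and its restriction to $\Phi^{-1}(K)$ is inf-compact for every compact $K\subseteq E$;
- $f(\cdot,y)-c\|\Phi(\cdot)\|$ is bounded below for some $c>0$, possibly depending on $y$.

If $E=\{0\}$, this class is $\mathcal A_S$. If $X$ is a closed subset of $E$ and $\Phi$ is the inclusion, the compactness requirement is automatic. We also set
$$\beta^S_f=\sup\Big\{\inf_X\max_Ff:\ F\subseteq S\text{ finite and non-empty}\Big\}\ .$$
By the finite intersection property, $\beta_f^S=\inf_X\sup_Sf$ whenever $f\in\mathcal A_S$.

Our main result is as follows.

**THEOREM 1.** – *Let $S\subseteq Y$ be convex and let $g\in\mathcal A_S(\Phi)$ satisfy*
$$\alpha_g<\beta_g^S\ .\tag{1}$$
*Assume one of the following conditions:*

*(a) $E$ has the RNP and each $g(x,\cdot)$ is concave;*

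*(b) $E$ is separable and reflexive, each $g(x,\cdot)$ is quasi-concave and continuous, and there is a compact set $K_0\subseteq E$ such that, for every bounded $B\subseteq E$, the family $\{g(x,\cdot):\Phi(x)\in B\setminus K_0\}$ is equicontinuous on each polytope contained in $S$.*

*Then there is $\delta>0$ such that, for generic $h\in E^*$ with $\|h\|<\delta$, there exists $y^*\in S$ for which $g(\cdot,y^*)+h\circ\Phi$ has at least two global minima.*

In the format of Theorem A, this gives:

**COROLLARY 1.** – *Let $S\subseteq Y$ be convex, and let $f+\psi$ satisfy (a) or (b), with $\alpha_{f+\psi}<\beta^S_{f+\psi}$. Let $\varphi:X\to\mathbf R$ be bounded, and suppose that $\lambda f+\varphi\in\mathcal A_S(\Phi)$, where*
$$\lambda>\frac{\operatorname{osc}\varphi}{\beta^S_{f+\psi}-\alpha_{f+\psi}}\ .$$
*Then, for generic $h$ in some ball of $E^*$ centered at $0$, there exists $y^*\in S$ such that $\lambda f(\cdot,y^*)+\varphi+h\circ\Phi$ has at least two global minima.*

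Indeed, $g=\lambda(f+\psi)+\varphi$ satisfies $\alpha_g\le\lambda\alpha_{f+\psi}+\sup_X\varphi<\lambda\beta^S_{f+\psi}+\inf_X\varphi\le\beta_g^S$.

**REMARK 1.** – Theorem 1 contains the whole of Theorem A. Under the assumptions of the latter, the same function $g$ lies in $\mathcal A_S\cap\mathcal B$, and $\alpha_g<\inf_X\sup_Sg=\beta_g^S$. Take $E=K_0=\{0\}$. Then (a) or (b) holds, and $h=0$.

The proof of Theorem 1 rests on four propositions. In them, $P$ is a polytope with non-empty interior in $\mathbf R^d$ and, for $g:X\times P\to\mathbf R$, we put
$$g_h(x,y)=g(x,y)+h(\Phi(x))\ ,\qquad v(y,h)=\inf_{x\in X}g_h(x,y)\ .$$

We use Collier's theorem [2]: *if $E$ has the RNP, every continuous, weak\* lower semicontinuous convex function on $E^*$ is Fréchet differentiable on a dense $G_\delta$ set.* Recall that reflexive spaces have the RNP.

Deriving the existence of a minimum from the differentiability of a value function is a classical idea ([1], [4], [12]). We apply it to the sup-inf value. This controls a convex combination of several minimizing sequences. Since their indices can be varied independently, it controls each of them.

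**PROPOSITION 1.** – *Let $E$ have the RNP, let $\Phi$ be bounded, and let $g:X\times P\to\mathbf R$ be bounded below and concave in the second variable. Let $Q\subseteq\operatorname{int}P$ be a polytope and put $M(h)=\max_Qv(\cdot,h)$.*

*Then, for generic $h\in E^*$, there are $y^*\in Q$, positive numbers $t_1,\dots,t_k$ with sum $1$, affine functions $a_1,\dots,a_k$ on $\mathbf R^d$ and sequences $\{x^1_n\},\dots,\{x^k_n\}$ in $X$ such that:*

*(i) $a_i(y^*)=v(y^*,h)=M(h)$ for all $i$, and $\sum_it_ia_i\le M(h)$ on $Q$;*

*(ii) $g_h(x_n^i,\cdot)\le a_i+\frac1n$ on $P$ for all $i,n$;*

*(iii) each sequence $\{\Phi(x_n^i)\}_n$ converges in norm.*

PROOF. Each $g(x,\cdot)$ is continuous on $Q$. So $v$ is finite, jointly concave, and upper semicontinuous on $Q\times(E^*,w^*)$. As $Q$ is compact, the maximum defining $M$ is attained, and $M$ is concave and weak\* upper semicontinuous. It is Lipschitz because $\Phi$ is bounded. By Collier's theorem, it suffices to consider a point $h$ where $M$ is Fréchet differentiable. Put $\mu=M(h)$ and fix $y^*\in Q$ with $v(y^*,h)=\mu$.

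Let $Z$ be the set of all $p\in\mathbf R^d$ such that, for every $\varepsilon>0$, some $x\in X$ satisfies
$$g_h(x,y)\le\mu+\langle p,y-y^*\rangle+\varepsilon\quad\text{for all }y\in P\ .$$
This set is closed. It is bounded, since $g_h$ is bounded below and $y^*\in\operatorname{int}P$.

We claim that, for each $y\in Q$, there is $p\in Z$ with $\langle p,y-y^*\rangle\le0$. For $s\in\,]0,1[$, put $y_s=y^*+s(y-y^*)$ and choose $x_s$ with $g_h(x_s,y_s)\le\mu+s^2$. Let $p_s$ be a supergradient of $g_h(x_s,\cdot)$ at $y_s$. Then
$$g_h(x_s,y')\le\mu+s^2+\langle p_s,y'-y_s\rangle\quad\text{for all }y'\in P\ .$$
The vectors $p_s$ are bounded, since $g_h$ is bounded below and $Q$ has positive distance from $\partial P$. Taking $y'=y^*$ and using $g_h(x_s,y^*)\ge\mu$, we get $\langle p_s,y-y^*\rangle\le s$. Any cluster point of $p_s$ as $s\to0$ proves the claim.

By von Neumann's minimax theorem on $\operatorname{conv}(Z)\times Q$, there is a convex combination $\sum_it_ip_i$, with $t_i>0$ and $p_i\in Z$, such that $\langle\sum_it_ip_i,y-y^*\rangle\le0$ on $Q$. Put $a_i(y)=\mu+\langle p_i,y-y^*\rangle$. Then (i) holds, and the definition of $Z$ provides sequences satisfying (ii).

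By (i) and (ii), for all $\ell\in E^*$ and all $n_1,\dots,n_k\ge n$,
$$M(h+\ell)\le\mu+\frac1n+\ell\Big(\sum_jt_j\Phi(x^j_{n_j})\Big)\ .$$
Fix $i$ and $m\ge n$. Write this inequality for $\ell$, with all indices equal to $n$. Write it again for $-\ell$, changing only $n_i$ to $m$. Adding the two, we obtain
$$t_i\,\ell\big(\Phi(x^i_m)-\Phi(x^i_n)\big)\le\frac2n+2M(h)-M(h+\ell)-M(h-\ell)\ .$$
Given $\varepsilon>0$, differentiability yields $s>0$ such that $2M(h)-M(h+\ell)-M(h-\ell)\le\varepsilon s$ for $\|\ell\|\le s$. Hence
$$t_i\|\Phi(x^i_m)-\Phi(x^i_n)\|\le\frac2{ns}+\varepsilon\ ,$$
and (iii) follows. $\triangle$

In the quasi-concave case $M$ need not be concave, and a different argument is required. The next three propositions use the following hypothesis.

**(H)** *$E$ is separable and reflexive, and $\Phi$ is bounded. The function $g\in\mathcal A_P(\Phi)$ is bounded below, and is quasi-concave and continuous in the second variable. For some compact $K_0\subseteq E$, the family $\{g(x,\cdot):\Phi(x)\notin K_0\}$ is equicontinuous on $P$.*

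This hypothesis passes to the non-empty closed subsets of $X$. It has two elementary consequences.

**(H1)** *If $\{x_n\}$ is a minimizing sequence for $g_h(\cdot,y)$ and $\Phi(x_n)\to z$, then $g_h(\cdot,y)$ has a global minimum in $\Phi^{-1}(z)$.*

Indeed, $\{z\}\cup\{\Phi(x_n):n\in\mathbf N\}$ is compact. So $\{x_n\}$ has a cluster point, which is the required minimum.

**(H2)** *For every bounded $W\subseteq E^*$, the function $v$ is uniformly continuous on $P\times W$.*

To see this, note that $v$ is Lipschitz in $h$, uniformly in $y$. The infimum over $X\setminus\Phi^{-1}(K_0)$ has a modulus of continuity in $y$ independent of $h$. So we may assume $X=\Phi^{-1}(K_0)$. The restrictions to $K_0$ of the elements of $W$ form a precompact set in $C(K_0)$. It is therefore enough to prove that $v(\cdot,h)$ is continuous for a fixed $h$.

It is upper semicontinuous, as an infimum of continuous functions. Now let $v(y_0,h)>r$. Take a decreasing sequence of polytopes $P_n\subseteq P$ forming a base of neighbourhoods of $y_0$ in $P$. The minimum of $g_h(x,\cdot)$ on $P_n$ is attained at a vertex, so the sets $\{x:\min_{P_n}g_h(x,\cdot)\le r\}$ are closed and compact. They decrease and have empty intersection. Hence one of them is empty, and $v(\cdot,h)\ge r$ near $y_0$. This proves (H2).

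Call $N\subseteq X$ *$\varepsilon$-small* if finitely many balls of radius $\varepsilon$ cover $\Phi(N)$. Call $(y,h)$ *regular* if, for each $\varepsilon>0$, there is $\tau>0$ such that $\{x:g_h(x,y)\le v(y,h)+\tau\}$ is $\varepsilon$-small. In the next proof, the countable decomposition according to the approximate value of a supergradient is a device of Preiss and Zajíček [7].

**PROPOSITION 2.** – *Assume (H). Let $W\subseteq E^*$ be an open ball, and let $T:W\to2^P$ have non-empty convex values and closed graph in $W\times P$. Then there is a regular pair $(y,h)$ with $h\in W$ and $y\in T(h)$.*

PROOF. Put $\kappa=\frac1{50(d+1)}$. For $\varepsilon>0$ and $c\in E$, let $A(\varepsilon,c)$ be the set of all $(y,h)\in P\times W$ for which $g_h(\cdot,y)$ has a minimizing sequence $\{x_n\}$ such that $\Phi(x_n)$ converges weakly to some $z$, with
$$\|z-c\|\le\kappa\varepsilon\ ,\qquad\|\Phi(x_n)-z\|\ge\varepsilon\quad\text{for all }n\ .$$
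At a non-regular pair there is a minimizing sequence whose images under $\Phi$ are uniformly separated. By reflexivity, such a pair belongs to some $A(\varepsilon,c)$, with $\varepsilon$ rational and $c$ in a fixed countable dense subset of $E$.

Let $\mathcal O$ be the open subset of $C(P,E^*)$ formed by the maps with values in $W$. We shall show that the maps whose graph meets a given $A=A(\varepsilon,c)$ form a nowhere dense subset of $\mathcal O$. Baire's theorem then gives $\eta\in\mathcal O$ such that all the pairs $(y,\eta(y))$ are regular. Kakutani's fixed point theorem, applied to $T\circ\eta$, gives the conclusion.

Replacing $\Phi$ by $\Phi-c$ does not change the minimizing sequences, so we assume $c=0$. Put $a=\kappa\varepsilon$. Passing to the limit along the sequence in the definition of $A$, we get
$$v(y,h')\le v(y,h)+a\|h'-h\|\quad\text{for }(y,h)\in A,\ h'\in E^*\ .\tag{2}$$

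Fix $\eta\in\mathcal O$ and any $s>0$ so small that all maps within distance $2s$ of $\eta$ lie in $\mathcal O$. By (H2), there is a finite open cover $\{V_j\}$ of $P$, with each point in at most $d+1$ of its members, such that
$$\|\eta(y)-\eta(y')\|\le s\ ,\qquad|v(y,h)-v(y',h)|\le as\quad\text{for }y,y'\in V_j,\ h\in W\ .\tag{3}$$
Let $\{\theta_j\}$ be a subordinate partition of unity. Let $J$ be the set of indices $j$ for which there is $(y_j,h_j)\in A$ with $y_j\in V_j$ and $\|h_j-\eta(y_j)\|\le2s$. For each $j\in J$, fix such a pair, a corresponding minimizing sequence and the corresponding weak limit $z_j$. Thus $\|z_j\|\le a$.

Going through $J$ in increasing order, we choose a term $\xi_j$ of the $j$-th sequence and a norm-one functional $\ell_j$ so that, with $w_j=\Phi(\xi_j)-z_j$,
$$g_{h_j}(\xi_j,y_j)\le v(y_j,h_j)+as\ ,\qquad\sup_{y\in P}|(\eta(y)-h_j)(w_j)|\le as\ ,$$
$$\ell_j(w_j)\le-\frac\varepsilon3\ ,\qquad|\ell_i(w_j)|\le a\ \text{ and }\ \ell_j(w_i)=0\quad\text{for }i\in J,\ i<j\ .$$
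This is possible for two reasons. A weakly null sequence tends to zero uniformly on compact subsets of $E^*$. Moreover, if its terms have norm at least $\varepsilon$, their distances from any finite-dimensional subspace have lower limit at least $\varepsilon/2$. So the Hahn–Banach theorem supplies $\ell_j$.

Put $\tilde\eta=\eta+s\sum_{j\in J}\theta_j\ell_j$, and take $\sigma\in\,]0,s]$ with $\sigma\|w_j\|\le as$ for all $j\in J$. It remains to show that there is no $(y,h)\in A$ with $\|h-\tilde\eta(y)\|\le\sigma$.

Suppose there is one, and choose $j$ with $\theta_j(y)\ge\frac1{d+1}$. Since $y\in V_j$ and $\|h-\eta(y)\|\le2s$, we have $j\in J$ and $\|h-h_j\|\le5s$. From
$$h-h_j=(h-\tilde\eta(y))+s\sum_{i\in J}\theta_i(y)\ell_i+(\eta(y)-h_j)$$
we obtain $(h-h_j)(w_j)\le3as-\frac{\varepsilon s}{3(d+1)}$. Therefore
$$v(y_j,h)\le g_{h_j}(\xi_j,y_j)+(h-h_j)(z_j+w_j)\le v(y_j,h_j)+9as-\frac{\varepsilon s}{3(d+1)}\ .$$
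Using (3) and then (2), we get
$$v(y,h)\le v(y,h_j)+11as-\frac{\varepsilon s}{3(d+1)}\le v(y,h)+16as-\frac{\varepsilon s}{3(d+1)}\ .$$
This is impossible, since $\frac{16}{50}<\frac13$. $\triangle$

Proposition 2 produces only one suitable $h$ in each ball. We now use quasi-concavity to obtain conclusions for generic $h$. Under (H), we write $M(h)=\max_Pv(\cdot,h)$.

**PROPOSITION 3.** – *Assume (H). Then, for generic $h\in E^*$, the function $g_h(\cdot,y)$ has a global minimum for every $y\in P$ such that $v(y,h)=M(h)$.*

PROOF. The multifunction $T(h)=\{y\in P:v(y,h)=M(h)\}$ has non-empty convex values and closed graph. Let $O_k$ be the set of all $h$ for which there are $y_k\in P$ and $\tau_k>0$ such that
$$N_k=\{x:g_h(x,y_k)\le M(h)+\tau_k\}$$
is $\frac1k$-small. The set $O_k$ is open because $\Phi$ is bounded, and it is dense by Proposition 2.

Fix a countable dense set $D\subseteq P$. A generic $h$ has the following properties:

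- $h\in O_k$ for all $k$;
- for each $y\in D$, the function $v(y,\cdot)$ is Fréchet differentiable at $h$;
- for each $y\in D$, $h$ is not a boundary point of the closed set $\{h':v(y,h')=M(h')\}$.

Fix such an $h$ and put $\mu=M(h)$.

*Case 1: $T(h)$ has non-empty interior.* For $y\in D\cap T(h)$, the functions $v(y,\cdot)$ and $M$ agree near $h$. So the derivative $z\in E$ of $v(y,\cdot)$ at $h$ is the same for all these $y$. If $g_h(x_n,y)\le\mu+\frac1n$, then $v(y,h+\ell)\le\mu+\frac1n+\ell(\Phi(x_n))$. Hence
$$\ell(z-\Phi(x_n))\le\tfrac1n+o(\|\ell\|)\ ,$$
with a remainder independent of $n$, and so $\Phi(x_n)\to z$.

By (H1), $\inf_{\Phi^{-1}(z)}g_h(\cdot,y)=\mu$ for all $y\in D\cap T(h)$. These points are dense in $T(h)$. By (H2), applied to $\Phi^{-1}(z)$, the equality holds on all of $T(h)$. The infimum is attained, by inf-compactness on $\Phi^{-1}(z)$.

*Case 2: $T(h)$ has empty interior.* Suppose that $y^*\in T(h)$ and that $g_h(\cdot,y^*)$ has no global minimum. Then
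$$\inf_{\Phi^{-1}(K_0)}g_h(\cdot,y^*)>\mu\ .\tag{4}$$
Let $\mathcal K$ be the set of all uniform limits of sequences $\{g_h(x_n,\cdot)\}$ with $g_h(x_n,y^*)\to\mu$. By (4) and Ascoli's theorem, $\mathcal K$ is a non-empty compact subset of $C(P)$. Its elements are quasi-concave.

Each $u\in\mathcal K$ satisfies $u(y_k)>\mu$ for all large $k$. Otherwise, for infinitely many $k$, a sequence $\{x_n\}$ defining $u$ would eventually lie in $N_k$. Then $\{\Phi(x_n)\}$ would be totally bounded, and (H1) would give a global minimum.

Consequently, the continuous function $(u_0,\dots,u_d)\mapsto\max_P\min_iu_i$ is greater than $\mu$ on the compact set $\mathcal K^{d+1}$. So it is at least $\mu+2\tau$ there, for some $\tau>0$. By Helly's theorem, there is $\hat y\in P$ such that $u(\hat y)\ge\mu+2\tau$ for all $u\in\mathcal K$.

It follows that, for $\tau'>0$ small enough, every $x$ in the set $N=\{x:g_h(x,y^*)\le\mu+\tau'\}$ satisfies $\Phi(x)\notin K_0$ and $g_h(x,\hat y)>\mu+\tau$. By equicontinuity, $\hat y$ has a neighbourhood $V$ in $P$ such that $g_h\ge\mu$ on $N\times V$. By equicontinuity, (4), and (H2) applied to $\Phi^{-1}(K_0)$, the point $y^*$ has a neighbourhood $V^*$ in $P$ such that $g_h\ge\mu$ on $(X\setminus N)\times V^*$.

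For small $s>0$, the set $(1-s)y^*+sV$ lies in $V^*$. On this set we also have $g_h(x,\cdot)\ge\mu$ for $x\in N$, by quasi-concavity. So it is contained in $T(h)$. Since it has non-empty interior, this is a contradiction. $\triangle$

**PROPOSITION 4.** – *Assume (H) with $P=[0,1]$, and suppose that*
$$M(0)<\inf_{x\in X}\max\{g(x,0),g(x,1)\}\ .$$
*Then, for generic $h$ in some ball centered at $0$, there is $t\in[0,1]$ such that $g_h(\cdot,t)$ has at least two global minima.*

PROOF. Choose $r<r'$ strictly between the two sides of the assumed inequality. The sets $X_i=\{x:g(x,i)\le r'\}$, $i=0,1$, are non-empty, closed and disjoint. Let $U$ be an open ball centered at $0$ such that $M(h)<r$ and $|h\circ\Phi|<r'-r$ for all $h\in U$.

For $h\in U$ and $x\notin X_i$, we have $g_h(x,i)>r$. By quasi-concavity, $\min\{g_h(x,\cdot),r\}$ is therefore non-decreasing if $x\in X_0$, non-increasing if $x\in X_1$, and equal to $r$ otherwise. Put
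$$m_i(t,h)=\min\Big\{r,\ \inf_{X_i}g_h(\cdot,t)\Big\}\ .$$
These functions are continuous by (H2), and are respectively non-decreasing and non-increasing in $t$. Moreover,
$$v=\min\{m_0,m_1\}<r\ ,\qquad m_0(1,h)=m_1(0,h)=r\ .$$
Hence $Z(h)=\{t:m_0(t,h)=m_1(t,h)\}$ is a non-empty compact interval, on which both functions equal $M(h)$.

The multifunction $Z$ has closed graph. So $b(h)=\max Z(h)$ is upper semicontinuous, and its set $C$ of continuity points is dense in $U$. Let $T(h)$ be the convex hull of the set of all limits of sequences $\{b(h_n)\}$ with $h_n\in C$ and $h_n\to h$. Then $T$ has closed graph and non-empty convex values, and $T(h)\subseteq Z(h)$.

For $i\in\{0,1\}$ and $\varepsilon>0$, let $G_{i,\varepsilon}$ be the set of all $h\in U$ such that
$$\{x\in X_i:g_h(x,b(h))\le M(h)+\tau\}$$
is $\varepsilon$-small for some $\tau>0$. We claim that the interior of $G_{i,\varepsilon}$ is dense in $U$.

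Let $W\subseteq U$ be an open ball. Proposition 2 gives a regular pair $(t,h_0)$ with $h_0\in W$ and $t\in T(h_0)$. In particular, $v(t,h_0)=M(h_0)$. Choose $\tau>0$ such that $M(h_0)+2\tau<r$ and the set
$$N=\Phi^{-1}(K_0)\cup\{x:g_{h_0}(x,t)\le M(h_0)+2\tau\}$$
is $\varepsilon$-small. By equicontinuity, there are $s>0$ and an open neighbourhood $W'\subseteq W$ of $h_0$ such that
$$\min\{g_h(x,t'),r\}>M(h)+\tau\tag{5}$$
whenever $x\notin N$, $h\in W'$ and $|t'-t|<s$.

If $x\in X_1\setminus N$, monotonicity extends (5) to all $t'\in[0,1]$ with $t'<t+s$. Since $t\ge\min T(h_0)$, some point of $C\cap W'$ satisfies $b<t+s$. Thus $b<t+s$ on a non-empty open subset of $W'$, and this subset lies in $G_{1,\varepsilon}$. For $i=0$ the argument is the same, using $t'>t-s$ and $t\le\max T(h_0)$. The claim is proved.

So a generic $h\in U$ lies in $G_{i,1/k}$ for $i=0,1$ and all $k$. For such an $h$, every minimizing sequence of $g_h(\cdot,b(h))$ in $X_i$ has a totally bounded image under $\Phi$. By (H1), applied to $X_i$, the value $M(h)=v(b(h),h)$ is attained both in $X_0$ and in $X_1$. $\triangle$

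PROOF OF THEOREM 1. By (1), there are real numbers $r,r'$ and a finite set $F\subseteq S$ such that
$$\alpha_g<r<r'<\inf_X\max_Fg\ .\tag{6}$$
Put $P=\operatorname{conv}(F)$ and identify its affine hull with $\mathbf R^d$. By quasi-concavity, there are $c,C>0$ such that $g(x,y)\ge c\|\Phi(x)\|-C$ on $X\times P$.

In case (a), fix $y_0\in\operatorname{int}P$ and replace $F$ by $(1-s)F+sy_0$, keeping $P$ unchanged. Since $g(x,\cdot)$ is concave and $g(\cdot,y_0)\ge-C$, inequality (6) persists for small $s>0$. In both cases, put $Q=\operatorname{conv}(F)$. Thus $Q\subseteq\operatorname{int}P$ in case (a), $Q=P$ in case (b), and each $g(x,\cdot)$ is continuous on $Q$.

We first reduce to a bounded $\Phi$. By the compactness of $Q$, there is a finite set $X'\subseteq X$ with $\max_Q\min_{X'}g<r$. Choose $R>\max_{X'}\|\Phi\|$ with $\frac c2R-C>r'$. Then choose $\delta\in\,]0,\frac c2]$ with $2\delta R<r'-r$, and let $U=\{h:\|h\|<\delta\}$.

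For $h\in U$ and $y\in Q$, we have $\min_{X'}g_h(\cdot,y)<r+\delta R<r'$, whereas $g_h(x,y)>r'$ if $\|\Phi(x)\|>R$. So we may replace $X$ by its closed subset $\{\|\Phi\|\le R\}$ without changing the global minima of these functions. Writing $M(h)=\max_Qv(\cdot,h)$, we then have
$$M(h)<r'-\delta R<\inf_X\max_Fg_h\quad\text{for all }h\in U\ .\tag{7}$$

*Case (a).* Take $h\in U$ for which the conclusion of Proposition 1 holds. By (ii), (iii) and $g\in\mathcal A_S(\Phi)$, each sequence $\{x_n^i\}$ has a cluster point $x_i$. Lower semicontinuity gives $g_h(x_i,\cdot)\le a_i$ on $P$. By (i), each $x_i$ is a global minimum of $g_h(\cdot,y^*)$. If all these points coincided, we would have $g_h(x_1,\cdot)\le\sum_it_ia_i\le M(h)$ on $F$, contrary to (7).

*Case (b).* Now (H) holds. For $z\in F$, put
$$X_z=\{x:g(x,z)\le r'\}\ ,\qquad M_z(h)=\max_{y\in P}\inf_{X_z}g_h(\cdot,y)\ .$$
The sets $X_z$ are non-empty and closed, and their intersection is empty by (6). Clearly $M_z\ge M$. Consider the open set
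$$O=\{h\in U:M_z(h)>M(h)\text{ for some }z\in F\}\ .$$

Let $h\in U\setminus O$ satisfy the conclusion of Proposition 3 for $X$ and for every $X_z$. This excludes only a meagre set. Choose $y^*$ with $v(y^*,h)=M(h)$, a global minimum $x_1$ of $g_h(\cdot,y^*)$, and $z\in F$ with $x_1\notin X_z$. Then
$$M(h)\le\inf_{X_z}g_h(\cdot,y^*)\le M_z(h)=M(h)\ .$$
So Proposition 3, applied to $X_z$, shows that this infimum is attained. This gives a second global minimum.

Now let $h_1\in O$. There are $z\in F$ and $z'\in P$ with $\inf_{X_z}g_{h_1}(\cdot,z')>M(h_1)$. Outside $X_z$, we have $g_{h_1}(\cdot,z)>r'-\delta R>M(h_1)$. Hence Proposition 4 applies to the function
$$(x,t)\mapsto g_{h_1}(x,(1-t)z+tz')\ .$$
It gives the desired conclusion for generic $h$ in a ball centered at $h_1$. Since $E^*$ is separable, countably many of these balls cover $O$. The conclusion therefore holds for generic $h\in U$. $\triangle$

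The next three remarks show that the new features of Theorem 1 are needed. Let $\Sigma$ be the unit sphere of $\ell_2$, and let $\{e_n\}$ be the canonical basis. We use the following standard fact: *if $\{a_n\}$ is bounded and strictly decreasing and $h\in\ell_2$, then $q(x)=\sum_na_nx_n^2+\langle h,x\rangle$ has at most one global minimum on $\Sigma$.*

Indeed, at a minimum $x$ there is a multiplier $\nu$ with $2(a_n+\nu)x_n+h_n=0$ for all $n$. Hence
$$q(x')-q(x)=\sum_n(a_n+\nu)(x'_n-x_n)^2\quad\text{for }x'\in\Sigma\ .$$
The multiples of the vectors $x'-x$ are dense in $\ell_2$, so $a_n+\nu\ge0$ for all $n$. These inequalities are strict because $\{a_n\}$ is strictly decreasing, and uniqueness follows.

**REMARK 2.** – *In (1), $\beta_g^S$ cannot be replaced by $\inf_X\sup_Sg$.* Take $E=Y=S=\ell_2$, $X=\Sigma$, $\Phi$ the inclusion, and $g(x,y)=\sum_nx_n^2/n+\langle y,x\rangle$. Then $\alpha_g=0$ and $\beta_g=+\infty$. However, no function $g(\cdot,y)+h$ has two global minima.

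**REMARK 3.** – *The perturbation cannot be omitted, and the RNP is necessary in (a).* Let $A\subseteq E$ be non-empty, closed and bounded, and let $I:A\to\mathbf R$ be bounded and continuous. Take
$$X=A\times\{-1,1\}\ ,\quad\Phi(x,s)=x\ ,\quad Y=S=[-1,1]\ ,\quad g((x,s),y)=I(x)+sy\ .$$
Then $\beta^S_g-\alpha_g=1$. Some function $g(\cdot,y)+h\circ\Phi$ has two global minima if and only if $I+h$ attains its infimum on $A$. For $A=\Sigma$ and $I(x)=\sum_nx_n^2/n$, this fails at $h=0$.

Next, suppose that the concave case of Theorem 1 holds in a given space $E$. Letting $I$ range over $E^*$, we see that, for every such $A$, the functionals attaining their infimum on $A$ are dense in $E^*$. By a theorem of Huff and Morris [6], this property is equivalent to the RNP.

**REMARK 4.** – *The equicontinuity condition cannot be dropped from (b).* Take $E=\ell_2$, $X=\Sigma\cup\{0\}$, $\Phi$ the inclusion and $Y=S=[0,1]$. Put
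$$g(0,y)=y\ ,\qquad g(x,y)=\sum_n\Big(\frac1n+\max\{-1,1-ny\}\Big)x_n^2\quad\text{for }x\in\Sigma\ .$$
This function is bounded, continuous in each variable and monotone in $y$. We have $\alpha_g=0$, and $F=\{0,1\}$ shows that $\beta_g^S\ge1$.

Let $\|h\|<1$. For $y=0$, the only global minimum of $g(\cdot,y)+h$ is $0$. For $y>0$, we have $g(e_n,y)+h(e_n)\to-1$. So any global minimum lies in $\Sigma$, and there is at most one.

We now give non-compact counterparts of the two applications in [9].

The first concerns farthest points. For a non-empty bounded set $K$ in a Banach space $V$, let
$$r(K)=\inf_{y\in V}\sup_{x\in K}\|x-y\|$$
be its Chebyshev radius. Let $\chi(K)$ be its Hausdorff measure of non-compactness, that is, the infimum of all $s$ such that finitely many balls of radius $s$ cover $K$. One always has $\chi(K)\le r(K)$. Recall that $V$ has the Kadec–Klee property if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

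**THEOREM 2.** – *Let $V$ be a reflexive Banach space with the Kadec–Klee property, and let $K\subseteq V$ be non-empty, closed and bounded, with $\chi(K)<r(K)$. Let $\gamma:K\to\mathbf R$ be bounded and upper semicontinuous, and let*
$$\lambda>\frac{\operatorname{osc}\gamma}{r(K)-\chi(K)}\ .$$
*Then there is $\bar y\in V$ such that $x\mapsto\gamma(x)+\lambda\|x-\bar y\|$ has at least two global maxima in $K$.*

PROOF. Dividing by $\lambda$, we may assume $\lambda=1$. Choose $s<r(K)-\operatorname{osc}\gamma$ and a finite set $F\subseteq V$ such that each point of $K$ is within distance $s$ of $F$. Let $Q=\operatorname{conv}(F)$. In the affine hull of $Q$, take a polytope $P$ containing $Q$ in its interior.

Let $B$ be the closed unit ball of $V^*$. We apply Proposition 1 with
$$E=V^*\ ,\quad X=K\times B\ ,\quad\Phi(x,u)=u\ ,\quad g((x,u),y)=u(y-x)-\gamma(x)\ .$$
Choose $h\in E^*=V$ for which its conclusion holds and $\|h\|<r(K)-\operatorname{osc}\gamma-s$. Put $\bar y=y^*+h$. Then
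$$-M(h)=\sup_{x\in K}\big(\gamma(x)+\|x-\bar y\|\big)\ge\inf_K\gamma+r(K)\ .\tag{8}$$

Fix $i$, and write the $i$-th sequence as $\{(x_n,u_n)\}$. By (iii), $u_n\to u$ in norm. Along a subsequence, $x_n$ converges weakly to some $\xi_i\in V$. By (i), (ii) and (8),
$$\|x_n-\bar y\|\le u_n(x_n-\bar y)+\tfrac1n\ .$$
The right-hand side tends to $u(\xi_i-\bar y)\le\|\xi_i-\bar y\|$. By the Kadec–Klee property, $x_n\to\xi_i$ in norm, and so $\xi_i\in K$. Passing to the limit in (ii), we get
$$\gamma(\xi_i)+\|\xi_i-y-h\|\ge-a_i(y)\quad\text{for all }y\in P\ .$$
Taking $y=y^*$ shows that each $\xi_i$ is a global maximum. If all these points coincided, (i) and (8) would give
$$\|\xi_1-y\|\ge r(K)-\operatorname{osc}\gamma-\|h\|>s\quad\text{for all }y\in F\ ,$$
contrary to the choice of $F$. $\triangle$

**REMARK 5.** – Corollary 1 of [9] concerns compact sets, for which $\chi(K)=0$. It holds in every normed space and locates the point in a prescribed convex set. Theorem 2 gives up these two features, but it applies to sets which need not even be weakly closed.

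The second application concerns integral functionals which need not be convex in the gradient. Let $\Omega\subset\mathbf R^n$ be a bounded domain with smooth boundary, and let $p>1$.

**THEOREM 3.** – *Let $L:\Omega\times\mathbf R\times\mathbf R^n\to\mathbf R$ be a Carathéodory function, and let $\sigma:\mathbf R\to\mathbf R$ be continuous and strictly monotone. Assume that, for some $c,C>0$ and $q\in\,]0,p[$,*
$$L(x,\xi,\eta)\ge c(|\xi|^p+|\eta|^p)-C\ ,\qquad|\sigma(\xi)|\le C(1+|\xi|^q)\ .$$
*Assume also that there are $\xi_1<\xi_2<\xi_3$ such that $L(\cdot,\xi_i,0)\in L^1(\Omega)$ for $i=1,2,3$ and*
$$\Delta:=\int_\Omega\inf_{\eta\in\mathbf R^n}L(x,\xi_2,\eta)\,dx-\max_{i=1,3}\int_\Omega L(x,\xi_i,0)\,dx>0\ .$$
*Let $\Gamma\subseteq L^\infty(\Omega)$ be convex and weak\* dense, for instance $\Gamma=C_0^\infty(\Omega)$. Let $\varphi:W^{1,p}(\Omega)\to\mathbf R$ be bounded and lower semicontinuous in the norm topology, and let $\lambda>\operatorname{osc}\varphi/\Delta$.*

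*Then, for generic $h$ in some ball of $W^{1,p}(\Omega)^*$ centered at $0$, there is $\gamma\in\Gamma$ such that the functional*
$$u\mapsto\lambda\int_\Omega L(x,u,\nabla u)\,dx+\int_\Omega\gamma\,\sigma(u)\,dx+\varphi(u)+h(u)$$
*has at least two global minima in $W^{1,p}(\Omega)$.*

PROOF. As in [9], put
$$I(u)=\int_\Omega L(x,u,\nabla u)\,dx\ ,\qquad J(u,\gamma)=\int_\Omega\gamma\,(\sigma(u)-\sigma(\xi_2))\,dx\ .$$
We apply Corollary 1, in case (a), with $E=W^{1,p}(\Omega)$, $X=\{u:I(u)<+\infty\}$ in the norm topology, $\Phi$ the inclusion, $Y=L^\infty(\Omega)$, $S=\lambda^{-1}\Gamma$, $f=I+J$ and $\psi=0$.

By Fatou's lemma, $I$ is lower semicontinuous on $E$. Each $J(\cdot,\gamma)$ is continuous on $L^p(\Omega)$. Together with the growth conditions, this gives $\lambda f+\varphi\in\mathcal A_S(\Phi)$. Since $\sigma$ is strictly monotone, one of $J(\xi_1,\gamma)$ and $J(\xi_3,\gamma)$ is non-positive. Hence $\alpha_f\le\max\{I(\xi_1),I(\xi_3)\}$. It remains to prove that
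$$\beta_f^S\ge\int_\Omega\inf_\eta L(x,\xi_2,\eta)\,dx\ .\tag{9}$$

For each $m\in\mathbf N$, the open sets $\{w:\int_\Omega\gamma w\,dx>m\}$, $\gamma\in S$, cover the separable metric space $L^1(\Omega)\setminus\{0\}$. Taking countable subcovers, we find a sequence $\{\gamma_i\}$ in $S$ such that $\sup_i\int_\Omega\gamma_iw\,dx=+\infty$ for all $w\ne0$.

Let $r>\beta_f^S$. For each $k$, choose $u_k\in X$ with $f(u_k,\gamma_i)<r$ for all $i\le k$. The inequality for $i=1$ shows that $\{u_k\}$ is bounded in $E$. Along a subsequence, $u_k\to u$ in $L^p(\Omega)$ and almost everywhere. Then $J(u,\gamma_i)\le r-\inf_XI$ for all $i$, which forces $u=\xi_2$. In particular $J(u_k,\gamma_1)\to0$, so $\limsup_kI(u_k)\le r$.

Since $L(x,\cdot,\cdot)$ is continuous and coercive,
$$\liminf_kL(x,u_k(x),\nabla u_k(x))\ge\inf_\eta L(x,\xi_2,\eta)$$
for almost every $x$. By Fatou's lemma, the right-hand side of (9) is at most $r$. This proves (9). $\triangle$

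We close with a question left open by Theorem 1.

**PROBLEM 1.** – In case (b), is it enough to assume that $E$ has the RNP?

&nbsp;
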